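# Network Regression and Sharp Noise Thresholds for Centrality Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hub and authority centralities are common regressors for nodal outcomes, and they usually have to be learned from a noisy network. The theory of supervised centrality estimation (SuperCENT) of Cai et al. (2021) requires the network noise-to-signal ratio $\kappa$ to vanish. We determine how far any method can relax this requirement in their Gaussian model with $n$ nodes, assuming a relative singular value gap and a nondegenerate regression. Over networks of rank at most a fixed $r$, the two centrality coefficients can be estimated uniformly consistently if $\kappa=o(n^{1/L_r})$, where $L_1=4$ and $L_r=2r+1$ for $r\ge2$. Explicit examples show that this condition is necessary for every $r$, once the nondegeneracy constant is small enough in terms of $r$. If the rank bound diverges and is $o(n)$, and the network noise variance is known, the exact condition is $\kappa\le n^{o(1)}$. The tolerable noise is thus governed by the non-leading singular vectors, although they do not enter the regression.

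*Keywords:* Hub centrality, Authority centrality, Minimax lower bound, Method of moments, Information percolation

## 1 Introduction

Empirical work in economics and finance often measures a network effect by regressing an outcome on the centralities of the agents. In a directed network the natural regressors are the hub and authority centralities (Kleinberg, 1999), the leading singular vectors of the adjacency matrix. That matrix is rarely recorded without error.

Cai et al. (2021) model the observed network as a rank-$r$ matrix plus noise. Their SuperCENT method uses the outcome to improve the estimated centralities, and it is designed for noisy networks. Its guarantees nevertheless assume that a noise-to-signal ratio $\kappa$ tends to zero, in which case the singular value decomposition alone is already consistent. This leaves two questions.

- **(Q1)** How large can $\kappa$ be before no procedure can estimate the network effect?
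- **(Q2)** Does the answer depend on the $r-1$ singular components that are absent from the regression?

We answer both under the conditions of Section 4: Gaussian noise, a relative singular value gap, non-collinear regressors, and centrality coefficients and regression noise of constant order. One constant $\delta$ quantifies the last three conditions. There are three contributions.

First, for fixed rank we construct an estimator that is consistent whenever $\kappa=o(n^{1/L_r})$, where
$$L_r=\max\{4,\,2r+1\}.$$
This range extends polynomially beyond the constant noise level at which the observed singular vectors become orthogonal to the true ones (Shabalin and Nobel, 2013).

Second, for every $r$ we construct two networks which show that no procedure does better, provided $\delta$ is below a constant $\delta_r$. The exact thresholds for ranks $1,2,3,4,\dots$ are therefore
$$n^{1/4},\quad n^{1/5},\quad n^{1/7},\quad n^{1/9},\ \dots$$

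Third, we let the rank bound diverge at any rate $o(n)$, with known network noise variance. For each fixed $\delta\le1/2$, consistent estimation is then possible exactly when $\kappa\le n^{o(1)}$.

Our work relates to three lines of research. The closest is regression on features of a noisy network. Besides Cai et al. (2021), it includes Le and Li (2022), Y. Cai (2022), Han et al. (2023) and Zhang et al. (2026). These papers study procedures that regress on estimated centralities or latent positions. In particular, Y. Cai (2022) finds the sparsity at which least squares on eigenvector centrality fails in a Bernoulli network. Our thresholds apply to all procedures, and our estimator does not estimate the centralities.

The second line estimates functionals of objects that cannot themselves be recovered. Kong and Valiant (2018) use outcome-weighted matrix moments to estimate explained variance from few samples, and our statistics are of that kind. The principle that the number of identifying moments sets the exponent is known in mixture models (Wu and Yang, 2020) and orbit recovery (Bandeira et al., 2023). The new work here is to prove that principle for network regression and to find the number exactly.

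The third line is information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020), which supplies a correlation inequality for our lower bound.

Section 2 sets up the model, and Section 3 gives the estimator. Section 4 states the results, Section 5 constructs the examples, and Section 6 concludes. The remaining proofs are in the Supplement.

## 2 The framework

### 2.1 Set-up and background

We observe $(\mathbf A,\mathbf X,\mathbf y)$ from the model of Cai et al. (2021),
$$
\begin{aligned}
\mathbf A&=\mathbf A_0+\mathbf E,\qquad \mathbf A_0=d\,\mathbf u\mathbf v^\top+\sum_{l=2}^r d_l\mathbf u_l\mathbf v_l^\top,\\
\mathbf y&=\mathbf X\beta_x+\mathbf u\beta_u+\mathbf v\beta_v+\boldsymbol\epsilon .
\end{aligned}\tag{1}
$$
The first line is a singular value decomposition of an $n\times n$ matrix, with vectors of length $\sqrt n$ and $d>d_2\ge\dots\ge d_r\ge0$. We set $d_2=0$ if $r=1$. The noise-to-signal ratio is
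$$\kappa=\frac{\sigma_a^2}{n(d-d_2)^2},$$
where $\sigma_a^2$ is the variance of an entry of $\mathbf E$.

The *network effect* is $\beta=(\beta_u,\beta_v)$. Since $(\mathbf u,\mathbf v)$ is defined up to a common sign, we use the loss $\ell(\beta,\beta')=\min\{|\beta-\beta'|,|\beta+\beta'|\}$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

### 2.2 Configurations and their moments

A *configuration* $\mathcal C=(P,X,y)$ is a noiseless analogue of (1) in any finite dimension. The square matrix $P$ has a simple largest singular value $\theta>0$, with unit singular vectors satisfying $Pv=\theta u$ and $P^\top u=\theta v$. The matrix $X$ has $p$ orthonormal columns, $(X,u,v)$ has full column rank, and
$$y=X\gamma+\beta_uu+\beta_vv+e,\qquad X^\top e=0,\quad Pe=P^\top e=0,\quad\beta_u\beta_v\ne0 .$$
The rank of $\mathcal C$ is that of $P$. Its effect $\beta$ is determined by the Gram matrix of $(X,y,u,v)$, through least squares.

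A *word* $w$ is a finite string in two letters $\mathsf p,\mathsf p^*$, and $|w|$ is its length. Substituting $P$ and $P^\top$ for the letters gives a matrix $w(P)$, with the empty word giving $I$. With $Z=(X,y)$, the *moments* of $\mathcal C$ are
$$m_w=Z^\top w(P)Z .$$
To remove the scale of $P$, put $s^2=\operatorname{tr}(m_{\mathsf p\mathsf p^*}+m_{\mathsf p^*\mathsf p})$ and $\bar m_w=m_w/s^{|w|}$.

Let $\mathfrak C(r,\delta)$ consist of the configurations of rank at most $r$ with $\theta=1$, second singular value at most $1-\delta$, and
$$(u,v)^\top(I-XX^\top)(u,v)\succeq\delta I,\quad \delta\le|\beta_u|,|\beta_v|\le1/\delta,\quad |e|\le2/\delta,\quad X^\top y=0 .$$

## 3 Methodology

The method rests on an identity. With $z=y-X\gamma$, every configuration satisfies
$$Pz=\beta_u(P-\mu)u,\qquad P^\top z=\beta_v(P^\top-\lambda)v,\qquad \mu=-\frac{\theta\beta_v}{\beta_u},\quad\lambda=-\frac{\theta\beta_u}{\beta_v}.\tag{2}$$
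Because $\lambda\mu=\theta^2$, one of $|\mu|,|\lambda|$ is at least $\theta$. If it is $|\mu|$, then $u$ is proportional to $(\mu-P)^{-1}Pz$. Thus one of the two centralities is a Katz (1953) centrality seeded by the covariate-adjusted outcome. This suggests recovering $\beta$ from outcome-weighted counts of short walks, which are the moments $m_w$.

**Algorithm 1** (Moment estimator of order $L\ge2$). *Input:* the data, $\sigma_a$, $r$ and $\delta$.

1. Let $X$ be an orthonormal basis for the columns of $\mathbf X$. Set $\hat y=(I-XX^\top)\mathbf y/\sqrt n$ and $\hat Z=(X,\hat y)$.
2. Draw independent standard Gaussian matrices $G_1,\dots,G_L$, with average $\bar G$. Set $\mathbf A_j=\mathbf A+\sigma_a\sqrt L\,(G_j-\bar G)$.
3. For $|w|\le L$, let $\hat w$ be the product obtained by replacing the $j$th letter by $\mathbf A_j$ or $\mathbf A_j^\top$. Set $\hat m_w=\hat Z^\top\hat w\hat Z$ and $\hat s=|\operatorname{tr}(\hat m_{\mathsf p\mathsf p^*}+\hat m_{\mathsf p^*\mathsf p})|^{1/2}$.
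4. Return the effect $\hat\beta$ of a configuration in $\mathfrak C(r,\delta)$ that minimizes $\max_{|w|\le L}\|\hat m_w/\hat s^{|w|}-\bar m_w\|$ to within $1/n$.

Step 2 is the usual Gaussian sample-splitting device. The matrices $\mathbf A_j$ are independent, with mean $\mathbf A_0$ and entry variance $L\sigma_a^2$. For fixed $r$, the dimension of the optimization in Step 4 does not depend on $n$.

## 4 Theoretical properties

**Assumption 1.** The entries of $\mathbf E$ and $\boldsymbol\epsilon$ are independent centered normal variables, with known variance $\sigma_a^2>0$ and unknown variance $\sigma_y^2$, respectively.

**Assumption 2.** The design $\mathbf X\in\mathbb R^{n\times p}$ is deterministic and has full column rank, and $p\ge0$ is fixed.

**Assumption 3.** For a constant $\delta\in(0,1)$, and with $\Pi_{\mathbf X}$ the projection onto the columns of $\mathbf X$,
$$d_2\le(1-\delta)d,\qquad \tfrac1n(\mathbf u,\mathbf v)^\top(I-\Pi_{\mathbf X})(\mathbf u,\mathbf v)\succeq\delta I,\qquad\delta\le|\beta_u|,|\beta_v|,\sigma_y\le1/\delta .$$

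The middle condition follows from the condition number assumption of Cai et al. (2021). The other two are more restrictive than theirs, and they leave the network noise as the only scale that varies with $n$.

Let $\Theta_n(r,\kappa_n,\delta)$ be the set of parameters in (1) that satisfy Assumption 3, $\operatorname{rank}\mathbf A_0\le r$ and $\kappa\le\kappa_n$. The effect is *estimable* over these sets if some possibly randomized estimators satisfy $\sup_{\Theta_n}\mathbb P\{\ell(\hat\beta,\beta)>t\}\to0$ for every $t>0$.

**Theorem 1** (Fixed rank). *Suppose Assumptions 1 and 2 hold. Fix $r\ge1$ and let $L_r=\max\{4,2r+1\}$.*

1. *If $\kappa_n=o(n^{1/L_r})$, then for every $\delta$ the effect is estimable over $\Theta_n(r,\kappa_n,\delta)$, by Algorithm 1 with $L=L_r$.*
2. *There is $\delta_r>0$ such that, for $\delta\le\delta_r$, the effect is estimable over $\Theta_n(r,\kappa_n,\delta)$ only if $\kappa_n=o(n^{1/L_r})$.*

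**Theorem 2** (Growing rank). *Suppose Assumptions 1 and 2 hold. Fix $\delta\le1/2$, and let $r_n\to\infty$ with $r_n=o(n)$. The effect is estimable over $\Theta_n(r_n,\kappa_n,\delta)$ if and only if $\log(1+\kappa_n)=o(\log n)$.*

The upper bounds come from two identification results.

**Proposition 1** (Exact identification). *If two configurations of rank at most $r$ have the same moments for all $|w|\le L_r$, then their effects agree up to sign.*

**Proposition 2** (Rank-free approximate identification). *For all $\delta,t>0$ there are $L\ge2$ and $\eta>0$ with the following property. If $\mathcal C,\mathcal C'\in\bigcup_r\mathfrak C(r,\delta)$ and $\max_{|w|\le L}\|\bar m_w-\bar m'_w\|\le\eta$, then $\ell(\beta,\beta')\le t$.*

The lower bounds come from the fact that no other statistic can replace a missing moment.

**Proposition 3** (Matching moments). *Suppose Assumptions 1 and 2 hold, and let $L\ge3$. Suppose that two configurations without covariates, of rank at most $r$, have the same moments for all $|w|<L$ and satisfy $\ell(\beta,\beta')>0$. Choose $\delta$ so that each has second singular value at most $(1-\delta)\theta$, $|u^\top v|\le1-\delta$, and $|\beta_u|,|\beta_v|,(1+|e|^2)^{1/2}\in[\delta,1/\delta]$. If $\limsup\kappa_n^L/n>0$, then the effect is not estimable over $\Theta_n(r,\kappa_n,\delta)$.*

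**Remark 1** (Why the rank matters). If only the hub centrality entered the regression, then $P^\top z$ would be proportional to $v$. The rank-one argument in Section S2 would then identify the effect from words of length at most four, at any rank. With both centralities present, $v$ can correlate with the other left singular vectors, and $u$ with the other right ones. Removing these contributions through (2) can take $r$ multiplications.

**Remark 2** (Unknown network noise level). If $r=O(\sqrt n)$, and in particular in Theorem 1, $\sigma_a^2$ may be replaced by $\hat\sigma_a^2=n^{-2}\min_{\operatorname{rank}B\le r}\|\mathbf A-B\|_F^2$. Section S1 gives the proof.

## 5 Least favorable networks

This section constructs the pairs to which Proposition 3 is applied. None has covariates.

### 5.1 Rank one: agreement through length three

For $c\in\{1,2\}$, take
$$P=\begin{pmatrix}1&c&0\\0&0&0\\0&0&0\end{pmatrix},\qquad y=\big(0,\ 1/c,\ \sqrt{1-c^{-2}}\big)^\top .$$
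Here $u=(1,0,0)^\top$ and $\beta=c^{-2}(-1,\sqrt{1+c^2})$. In both cases $|y|=1$, $P^\top y=0$, $Py=u$ and $u^\top Pu=1$. These relations determine every moment of length at most three.

### 5.2 Rank $r\ge2$: agreement through length $2r$

We build two chains of length $r$ that differ only at the end farthest from the outcome. Unprimed objects use $a=2$. Primed objects are given by the same formulas with $a'=4$. Let $g_1,\dots,g_r$ be the standard basis of $\mathbb R^r$.

**The hub vectors.** Set $\rho_r=0$ and $\rho_{j-1}=1/(a+\rho_j)$. For $1\le j<r$,
$$0<\rho'_j\le1/4<1/3<\rho_j\le1/2 .$$
Let $u$ be the positive unit vector with $u_{j+1}=\rho_ju_j$. Put $h=a+\rho_1$, so that $h'>h$. The skew-symmetric matrix $J=\sum_{j<r}(g_{j+1}g_j^\top-g_jg_{j+1}^\top)$ satisfies $Ju=au-hu_1g_1$.

**Two tridiagonal matrices.** For $\varepsilon>0$, let $c=\sqrt{1+\varepsilon^2a^2}$ and $\lambda=c-\varepsilon a$, so that $1/\lambda=c+\varepsilon a$. Define
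$$H=hg_1g_1^\top+\sum_{j<r}\frac{b_j}{\rho_j}(\rho_jg_j-g_{j+1})(\rho_jg_j-g_{j+1})^\top,\qquad B=cI-\varepsilon H+\varepsilon J .$$
The weights $b_j$ are common to both constructions and solve
$$b_j(\rho_j-\rho_j')=\frac{c-c'}{\varepsilon}+\begin{cases}h'-h,&j=1,\\ b_{j-1}(1/\rho'_{j-1}-1/\rho_{j-1}),&1<j<r.\end{cases}$$
This recursion says exactly that $B_{jj}=B'_{jj}$ for $j<r$. The off-diagonal entries also agree, so $B$ and $B'$ differ only at $(r,r)$. Since $Hu=hu_1g_1$,
$$B^\top u=\lambda u,\qquad Bu=u/\lambda-2\varepsilon hu_1g_1.\tag{3}$$
As $\varepsilon\to0$, we have $(c-c')/\varepsilon\to0$, so each $b_j$ has a positive limit. Hence $H$ and $H'$ have positive definite limits. Since $BB^\top=I-2\varepsilon H+O(\varepsilon^2)$, we can fix $\varepsilon$ so that $\|B\|,\|B'\|<1$.

**Two pentadiagonal matrices.** For $j\le r-2$, choose $n_j\in g_j+\operatorname{span}(g_{j+1},g_{j+2})$ orthogonal to both $u$ and $u'$. This is possible because $\rho_{j+1}\ne\rho'_{j+1}$. Let $l=g_{r-1}-g_r/\rho_{r-1}$ and
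$$S=I-\eta\Big(\sum_{j\le r-2}n_jn_j^\top+ll^\top\Big),$$
with one $\eta>0$ so small that $S\succ BB^\top$ and $S'\succ B'B'^\top$. The vectors $n_1,\dots,n_{r-2},l$ form a basis of $u^\perp$. Thus $S$ has simple largest eigenvalue $1$, with eigenvector $u$. The matrices $S,S'$ differ only at $(r-1,r)$, $(r,r-1)$ and $(r,r)$.

**The configurations.** Put $C=(S-BB^\top)^{1/2}$. On $\mathbb R^r\oplus\mathbb R^r\oplus\mathbb R$, set
$$P=\begin{pmatrix}B&C&0\\0&0&0\\0&0&0\end{pmatrix},\qquad y=\begin{pmatrix}0\\ \beta_vCu\\ \sigma\end{pmatrix},\qquad\beta_v=\frac1{2\varepsilon\lambda hu_1},\quad\beta_u=-\lambda\beta_v .$$
Choose $\sigma,\sigma'$ so that $|y|=|y'|$.

Since $PP^\top=S\oplus0$, the rank is $r$ and $\theta=1$. The centralities are $(u,0,0)$ and $(\lambda u,Cu,0)$, which are linearly independent. Their combination with coefficients $\beta_u,\beta_v$ equals $y-e$, where $e=(0,0,\sigma)$. We therefore have two configurations, and $\ell(\beta,\beta')>0$ because $\lambda\ne\lambda'$.

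**Their moments.** By (3), $C^2u=2\varepsilon\lambda hu_1g_1$. Hence $Py=(g_1,0,0)$ and $P^\top y=0$. A moment of positive length vanishes unless $w=\mathsf p^*\tilde w\mathsf p$, and then it equals the $(1,1)$ entry of $\tilde w(P)$.

The upper left block of $\tilde w(P)$ is obtained by replacing each adjacent pair $PP^\top$ by $S$, and the remaining letters by $B$ or $B^\top$. Its $(1,1)$ entry is a sum over walks on $\{1,\dots,r\}$ that start and end at $1$. A $B$ or $B^\top$ step uses one letter and moves at most one place. An $S$ step uses two letters and moves at most two places.

A walk that uses $B_{rr}$ needs at least $2(r-1)+1$ letters. A walk that uses an entry where $S$ and $S'$ differ needs at least $(r-2)+2+(r-1)$ letters. Both counts exceed $2r-2$, so all moments with $|w|\le2r$ agree.

### 5.3 Unrestricted rank: agreement through any length, with a fixed gap

Fix $L$. Take a space with an orthonormal basis consisting of $u$, $v$ and vectors $f_w$ for $1\le|w|\le L$. Let $\mathcal V=\{Q:Qv=0,\ Q^\top u=0\}$. For $Q\in\mathcal V$ with $\|Q\|<1/2$, the matrix $P=uv^\top+Q$ has centralities $u,v$, with $\theta=1$ and second singular value below $1/2$.

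Let $x=u+v$, and let $w^*$ be the word for which $w^*(P)=w(P)^\top$. Define $\Phi(Q)=(x^\top w(P)x)$, with one coordinate for each set $\{w,w^*\}$, $1\le|w|\le L$. We show that $\Phi$ has a surjective derivative at
$$Q_0=\frac18\Big[f_{\mathsf p}u^\top+vf_{\mathsf p^*}^\top+\sum_{1\le|w|<L}\big(f_{\mathsf pw}f_w^\top+f_wf_{\mathsf p^*w}^\top\big)\Big]\in\mathcal V .$$
The bracket is a sum of two partial isometries, so $\|Q_0\|\le1/4$.

At $Q_0$ and for $1\le|w|\le L$, the vector $w(P)x$ equals $8^{-|w|}f_w$ plus a combination of $u$, $v$ and basis vectors with shorter indices. Thus $\{w(P)x:0\le|w|<L\}$ is linearly independent, and remains so when either $u$ or $v$ is adjoined. As $N$ ranges over $\mathcal V$, the numbers
$$N_{w_1,w_2}=\langle w_1(P)x,\ Nw_2(P)x\rangle,\qquad|w_1|,|w_2|<L,$$
therefore take arbitrary values.

The derivative of the coordinate $\{w,w^*\}$ in direction $N$ is a positive combination of those $N_{w_1,w_2}$ with $w_1^*\mathsf pw_2\in\{w,w^*\}$. These sets of variables are nonempty, and they are disjoint for different coordinates. This proves surjectivity.

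By the submersion theorem, for $c>1$ close to $1$ there is $Q'\in\mathcal V$ with $\|Q'\|<1/2$ and $\Phi(Q')=c^{-2}\Phi(Q_0)$. Add one dimension, containing a vector $e$ with $|e|^2=2(c^2-1)$. The configurations
$$(uv^\top+Q_0,\ x+e)\qquad\text{and}\qquad(uv^\top+Q',\ cx)$$
have the same moments through length $L$, and their effects are $(1,1)$ and $(c,c)$. Both satisfy the conditions of Proposition 3 for every $\delta\le1/2$.

## 6 Conclusion and discussion

Under Assumptions 1–3, consistent estimation of the network effect does not require $\kappa\to0$. At fixed rank the noise may grow polynomially, with exact exponent $1/\max\{4,2r+1\}$ when $\delta\le\delta_r$. When the rank bound diverges, no polynomial growth is possible.

These results concern uniform consistency. We have not determined optimal convergence rates or confidence intervals below the thresholds. The examples are specially structured, and a particular network may be identified by fewer moments. We also leave open the exact fixed-rank exponent for $\delta>\delta_r$, the case of known $\sigma_y$, and the case of a vanishing relative gap.

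---

# Supplement: Proofs

Section S1 derives the theorems from the propositions, which are proved in Sections S2–S4. Section S5 contains two technical lemmas.

## S1 Proof of Theorems 1 and 2

**(1) Accuracy of the moments.** On $\bigcup_r\mathfrak C(r,\delta)$, the quantities $|y|$, $|\gamma|$ and $s$ are bounded in terms of $\delta$. The scale $s$ is also bounded away from zero, because $z=y-X\gamma$ satisfies
$$|Pz|^2+|P^\top z|^2\ge|(u,v)^\top z|^2\ge\delta^2|\beta|^2 .$$

Fix $L$. Suppose that $r=o(n)$ and $(1+\kappa_n)^L=o(n)$, and take any sequence of parameters in $\Theta_n$. Put $P=\mathbf A_0/(nd)$, $u=\mathbf u/\sqrt n$ and $v=\mathbf v/\sqrt n$. Let $e$ be the component of $\boldsymbol\epsilon/\sqrt n$ orthogonal to the columns of $X$, $P$ and $P^\top$, and let
$$y=(I-XX^\top)(\beta_uu+\beta_vv)+e .$$
Then $(P,X,y)\in\mathfrak C(r,\delta)$ with probability tending to one, and $\mathbb E|\hat y-y|^2\le2r\sigma_y^2/n\to0$.

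Write $\mathbf A_j/(nd)=P+W_j$. The $W_j$ are independent of one another and of $\hat Z$, and their entries are independent with variance at most $L\kappa_n/n$. For a word of length $k$, expand $\hat w/(nd)^k-w(P)$ according to the leftmost noise factor. The resulting terms are uncorrelated. Also $\mathbb E|(P+W_j)x|^2\le(1+L\kappa_n)|x|^2$ for fixed $x$, and the same holds for the transpose. Hence, for fixed unit vectors $x_1,x_2$,
$$\mathbb E\big[x_1^\top\{\hat w/(nd)^k-w(P)\}x_2\big]^2\le\sum_{j=1}^k\frac{L\kappa_n}n(1+L\kappa_n)^{k-j}\le\frac{(1+L\kappa_n)^k}n\to0 .$$
It follows that $\hat m_w/\hat s^{|w|}-\bar m_w\to0$ in probability for $|w|\le L$. The normalized moments of the fitted and true configurations therefore differ by $o_P(1)$.

**(2) Upper bounds.** For fixed $r$, every member of $\mathfrak C(r,\delta)$ can be represented in dimension $p+2r+1$, where these configurations form a compact set. Proposition 1, applied to $P/s$ and $P'/s'$, shows that the normalized moments through length $L_r$ determine $\beta$ up to sign. By compactness, they determine it uniformly continuously in the loss $\ell$. Together with part (1), this proves Theorem 1.1.

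If $\log(1+\kappa_n)=o(\log n)$, part (1) applies to every fixed $L$. For each $t>0$, Proposition 2 then gives an estimator whose loss exceeds $t$ with uniformly vanishing probability. Letting $t\to0$ slowly enough proves sufficiency in Theorem 2.

**(3) Lower bounds.** Theorem 1.2 follows from Proposition 3 with $L=L_r$, applied to the pairs in Sections 5.1 and 5.2.

If $\log(1+\kappa_n)\ne o(\log n)$, then $\limsup\kappa_n^L/n>0$ for some $L\ge3$. The pair in Section 5.3 for this $L$ has a fixed rank, which is eventually below $r_n$. Proposition 3 then gives necessity in Theorem 2. ∎

**Proof of Remark 2.** Since $\operatorname{rank}\mathbf A_0\le r$,
$$\|\mathbf E\|_F^2-2r\|\mathbf E\|^2\le n^2\hat\sigma_a^2\le\|\mathbf E\|_F^2 .$$
Thus $\hat\sigma_a/\sigma_a=1+O_P(r/n)$. Using $\hat\sigma_a$ changes $\mathbf A_j/(nd)$ by $O_P(\sqrt{\kappa_n}\,r/n)$ in operator norm. It therefore changes $\hat m_w/(nd)^{|w|}$ by $O_P\{(1+\kappa_n)^{L/2}r/n\}$, which is $o_P(1)$ when $r=O(\sqrt n)$. ∎

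## S2 Proof of Proposition 1

**(1) Preliminaries.** Let $K_j$ be the span of the columns of all $w(P)Z$ with $|w|\le j$.

Suppose that the moments agree through length $2k$. The Gram matrices of the vectors spanning $K_k$ then agree. After padding with zeros and an orthogonal change of coordinates, we may assume that $w(P)Z=w(P')Z'$ for $|w|\le k$. In particular, $P=P'$ and $P^\top=P'^\top$ on $K_{k-1}$. If the moments agree through length $2k+1$, the compressions of $P$ and $P'$ to $K_k$ also agree.

Every real eigenvalue of $P$ has modulus less than $\theta$, since equality would force $u=\pm v$. If $|\mu|\ge\theta$, then $P-\mu$ is invertible on the range of $P$. By (2) and the Cayley–Hamilton theorem,
$$u\in\operatorname{span}(Pz,\dots,P^rz)\subset K_r.\tag{S1}$$
Transposing $P$ exchanges $(u,\mu)$ with $(v,\lambda)$. By swapping the two configurations, and transposing both if necessary, we may thus assume that $\theta'\ge\theta$ and that the primed configuration satisfies (S1).

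**(2) Rank one.** Here $k=2$ and $u'\in K_1$, so $P^\top u'=\theta'v'$. Since $\theta'\ge\theta$, this forces $\theta=\theta'$ and $(u,v)=\pm(u',v')$. The effects agree up to sign.

**(3) Reduction for $r\ge2$.** Now $k=r$, and the compressions to $K_r$ agree. If $v'\in K_r$, then $u'^\top Pv'=\theta'\ge\theta$, and we conclude as in part (2).

Suppose that $v'\notin K_r$. Then $u'\notin K_{r-1}$, so $P^rz'\notin K_{r-1}$ by (S1). Here we have used $P^jz'=P'^jz'$ for $j\le r$. The vectors $Pz',\dots,P^rz'$ are therefore linearly independent, and their span $R\subset K_r$ is the range of both $P$ and $P'$. Since the compressions agree, the two matrices have the same restriction $B$ to $R$, and $\|B\|\le\theta$.

Apply Gram–Schmidt to $Pz',\dots,P^rz'$ to obtain a basis $g_1,\dots,g_r$ of $R$ with $g_j\in K_j$. Coordinates below refer to this basis. We have
$$B_{ij}=0\ \text{ for } i>j+1,\qquad B_{j+1,j}\ne0.\tag{S2}$$

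Let $\Pi$ be the projection onto $K_r$. Then $P\Pi=P'\Pi$. Both $P(I-\Pi)$ and $P'(I-\Pi)$ have range in $R\cap K_{r-1}^\perp\subset\operatorname{span}(g_r)$. The second is nonzero because $v'\notin K_r$. Consequently
$$g_r\perp K_{r-1},\qquad P'P'^\top=PP^\top+\tau g_rg_r^\top\quad\text{for some }\tau\in\mathbb R.\tag{S3}$$

If $\theta=\theta'$, the leading eigenvector of the smaller of $PP^\top$ and $P'P'^\top$ is also leading for the larger. We may then take $u=u'$, which gives $\Pi v=\Pi v'$. The Gram matrices of $(X,y,u,v)$ and $(X,y,u',v')$ agree, and so do the effects.

It remains to exclude $\theta'>\theta$. In that case, evaluating (S3) at $u$ and at $u'$ gives $\tau u_r^2\le\theta'^2-\theta^2\le\tau(u_r')^2$. Hence $\tau>0$ and
$$|u_r|\le|u'_r|.\tag{S4}$$
We show that the regression structure is incompatible with (S4).

**(4) Both hubs solve resolvent equations.** For $0\le j\le r-2$, the vector $B^jPz$ lies in $K_{r-1}$ and is orthogonal to $g_r$. By (S2), this forces $Pz\in\operatorname{span}(g_1)$. Thus (2) gives
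$$(B-\mu)u,\quad(B-\mu')u'\ \in\operatorname{span}(g_1).\tag{S5}$$
Back substitution using (S2) shows that $u_r\neq0$ and $u'_r\ne0$.

**(5) We have $|\mu|>\theta$ and $\mu'/\mu\ge1$.** Let $W=\operatorname{span}\{B^jg_r:j\ge0\}$ and $q=\dim W$. By (S3), $B^jg_r\perp K_{r-1-j}$ for $j\le r-1$. Since the vectors with $j<q$ span $W$, it follows that
$$W=\operatorname{span}(g_{r-q+1},\dots,g_r),\qquad W\perp K_0 .$$
Let $D$ be the restriction of $B$ to $W$, and put $g=g_{r-q+1}$. Let $x,x'$ be the projections of $u,u'$ onto $W$. They are nonzero by part (4).

Project $z=\beta_uu+(\beta_v/\theta)P^\top u+e$ and its primed version onto $W$. This gives
$$D^\top x=\lambda x,\qquad D^\top x'=\lambda'x' .$$
Thus $\lambda$ and $\lambda'$ are real eigenvalues of $P$. Hence $|\lambda|,|\lambda'|<\theta$ and $|\mu|,|\mu'|>\theta$.

Next project (S5) onto $W$. By (S2), $(D-\mu)x$ and $(D-\mu')x'$ are multiples of $g$, and they are nonzero because $\|D\|\le\theta$. Rescale $x$ and $x'$ so that
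$$(I-D/\mu)x=g=(I-D/\mu')x'.\tag{S6}$$
Let $\xi=x/\theta^2-x'/\theta'^2$. Then $D^\top\xi=x/\mu-x'/\mu'$, so (S6) gives $DD^\top\xi=x-x'$. Since $0\preceq DD^\top\preceq\theta^2I$,
$$0\le\langle DD^\top\xi,\ (\theta^2-DD^\top)\xi\rangle=(1-\theta^2/\theta'^2)\,\langle x-x',x'\rangle .$$
Hence $\langle x,x'\rangle\ge|x'|^2$. Taking the inner product of (S6) with $x'$ yields
$$(1-\lambda'/\mu)\langle x,x'\rangle=(1-\lambda'/\mu')|x'|^2 .$$
As $1-\lambda'/\mu>0$, we obtain $\lambda'/\mu\ge\lambda'/\mu'=\lambda'^2/\theta'^2>0$. Therefore $\mu'/\mu\ge1$.

**(6) Contradiction.** Suppose first that $\mu'=\mu$. Then $u'=\pm u$ by (S5), and (S3) forces $u=\pm g_r$. Since $r\ge2$, (S5) gives $\mu=B_{rr}$, which contradicts $|\mu|>\theta$.

Suppose now that $\mu'/\mu>1$, and put $T=(\mu-B)(\mu'-B)^{-1}$. For nonzero $f\in R$,
$$|(\mu'-B)f|^2-|(\mu-B)f|^2=(\mu'-\mu)\{(\mu'+\mu)|f|^2-2f^\top Bf\}>0 .$$
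All singular values of $T$ thus lie in $(0,1)$. Because $r\ge2$, their product is less than the smallest of them, so $|\det T|<|Tu|$.

By (S5), $u'=\pm Tu/|Tu|$. By (S2) and Cramer's rule,
$$g_r^\top(\mu-B)^{-1}g_1=\frac{\prod_jB_{j+1,j}}{\det(\mu-B)},$$
and likewise for $\mu'$. Hence $(Tu)_r=u_r\det T$, and
$$|u'_r|=|u_r|\,\frac{|\det T|}{|Tu|}<|u_r| .$$
This contradicts (S4). ∎

## S3 Proof of Proposition 2

There is $q=q(\delta)<1$ such that $\|P^2\|\le q$ on $\bigcup_r\mathfrak C(r,\delta)$. Otherwise $|P^2x|\to1$ along a sequence of configurations and unit vectors. The singular value gap then gives $x=\pm v+o(1)$ and $Px=\pm v+o(1)$. The first relation implies $Px=\pm u+o(1)$, which contradicts $|u^\top v|\le1-\delta$.

Suppose the proposition fails. There is then a sequence of pairs with $\ell(\beta,\beta')>t$ along which every difference $\bar m_w-\bar m'_w$ tends to zero. The scales $s,s'$ are bounded above and below, as shown in Section S1. After passing to a subsequence, swapping, transposing and rescaling, we may assume that
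$$\theta=1\ge\theta',\qquad|\beta_u|\le|\beta_v|,\qquad m_w-m'_w\to0\ \text{ for each }w .$$
Iterating (2) gives
$$u=x_k+(-\beta_u/\beta_v)^kP^ku,\qquad x_k=\frac1{\beta_v}\sum_{j=0}^{k-1}(-\beta_u/\beta_v)^jP^{j+1}(y-X\gamma).$$
In particular, $|u-x_k|\le q^{\lfloor k/2\rfloor}$.

Define $x_k'$ with the same coefficients, but with $(P',X',y')$ in place of $(P,X,y)$. For fixed $k$, the Gram matrices of $(X,y,x_k,P^\top x_k)$ and $(X',y',x'_k,P'^\top x'_k)$ differ by $o(1)$. This remains true if $k\to\infty$ slowly enough.

It follows that $|x_k'|\to1$ and $|P'^\top x'_k|\to1$. Since $\theta'\le1$, the gap of $P'$ gives $(x_k',P'^\top x_k')=\pm(u',v')+o(1)$. Up to this sign, the Gram matrices of $(X,y,u,v)$ and $(X',y',u',v')$ differ by $o(1)$. The least squares problems defining the effects are uniformly well conditioned, so $\ell(\beta,\beta')\to0$. This is a contradiction. ∎

## S4 Proof of Proposition 3

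By scaling, take $\sigma_a=1$. Pass to a subsequence on which $\kappa_n^L/n$ is bounded away from zero. Set $t=c_0n^{-1/(2L)}$, with a constant $c_0$ so large that $(t\delta\min\{\theta,\theta'\})^{-2}\le\kappa_n$. Below, $C$ denotes constants independent of $n$. The *overlap* of two laws is $\int\min(d\mathbb Q,d\mathbb Q')$.

**(1) Adapted coordinates.** Let $k=\lfloor(L-1)/2\rfloor$. As in part (1) of Section S2, place both configurations in one space, of dimension $m+1$, with common subspaces $K_0\subset\dots\subset K_k$.

Choose an orthonormal basis adapted to these subspaces, indexed by $0,\dots,m$ and starting with $y/|y|$. Index $a$ has *depth* $h_a=j$ if its vector lies in $K_j\cap K_{j-1}^\perp$, with $h_0=0$. It has depth $k+1$ if its vector lies in $K_k^\perp$. Then
$$P_{ab}=P'_{ab}=0\ \text{ if }|h_a-h_b|\ge2,\qquad P_{ab}=P'_{ab}\ \text{ if }h_a+h_b+1<L.\tag{S7}$$
The first claim holds because both matrices and their transposes map $K_j$ into $K_{j+1}$ for $j<k$.

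For the second claim, suppose first that both depths are at most $k$. The entry is then a fixed combination of moments of length at most $h_a+h_b+1$. If instead one depth is $k+1$, the other is at most $k-1$, and the first claim applies.

Since $L\ge3$, (S7) also shows that $P_{ab}\ne P'_{ab}$ implies $a,b\ne0$.

**(2) A prior on networks.** Rotate $\mathbb R^n$ so that $\mathbf X$ spans the last $p$ coordinates. Among the other coordinates, choose disjoint sets $I_0=\{o\}$ and $I_1,\dots,I_m$, the latter each of size $\lfloor(n-p-1)/m\rfloor$.

Draw independent uniform signs $\xi_i$. Let column $a$ of the $n\times(m+1)$ matrix $\Xi$ have entries $\xi_i|I_a|^{-1/2}$ on $I_a$ and zeros elsewhere. The columns are orthonormal. Let $\mathbb Q$ be the law of
$$\mathbf A=t\sqrt n\;\Xi P\Xi^\top+\mathbf E,$$
and define $\mathbb Q'$ in the same way from $P'$.

**(3) The overlap of $\mathbb Q$ and $\mathbb Q'$ is bounded below.** For distinct $i\in I_a$ and $j\in I_b$, the pair $(\mathbf A_{ij},\mathbf A_{ji})$ is $\xi_i\xi_j$ times a deterministic vector, plus standard Gaussian noise. Let $\nu_{ij}$ be the squared length of that vector. It is at most $Ct^2$ if the pair contains $o$, and at most $Ct^2/n$ otherwise. It is zero if $|h_a-h_b|\ge2$. The remaining entries of $\mathbf A$ carry no information about the signs.

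Apply Lemma 1 to distinct $i,j\ne o$. Paths of length $l$ that avoid $o$ have total weight at most $(Ct^2)^l/n$. Paths of length $l$ from $i$ to $o$ have total weight at most $(Ct^2)^l$, and weight zero unless $l\ge h_a$. Since $t\to0$, summing over paths gives
$$\mathbb E\big[\mathbb E(\xi_i\xi_j\mid\mathbf A)^2\big]\le C\,(t^{2h_a+2h_b}+1/n).\tag{S8}$$

Let $\mathbf A^{(1)}=T+G$ be the vector of entries in those blocks $I_a\times I_b$ for which $P_{ab}\ne P'_{ab}$, written as signal plus noise. Let $\mathbf A^{(0)}$ collect the other entries. Its law is the same under $\mathbb Q$ and $\mathbb Q'$.

Each entry of $T$ has square at most $Ct^2/n$. By (S7), $h_a+h_b\ge L-1$ on these blocks. Counting diagonal entries separately, (S8) gives
$$\mathbb E|\mathbb E(T\mid\mathbf A)|^2\le\frac{Ct^2}n\big\{n+n^2(t^{2L-2}+1/n)\big\}\le C(t^2+nt^{2L})\le C .$$
The same bound holds under $\mathbb Q'$. By Markov's inequality, on a set of values of $\mathbf A^{(0)}$ of probability at least $1/2$, both bounds hold conditionally on $\mathbf A^{(0)}$ with constant $4C$. Applying Lemma 2 conditionally shows that the overlap is bounded away from zero.

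**(4) Adding the outcome.** Flipping all the signs leaves $\mathbf A$ unchanged, so we may fix $\xi_o=1$. Then $\Xi y$ is the same deterministic vector under both laws.

Independently draw a Haar orthogonal matrix $O$ acting on the first $n-p$ coordinates, and $\zeta\sim N(0,I_n)$. Let $\tilde{\mathbb Q}$ and $\tilde{\mathbb Q}'$ be the two laws of
$$\big(O\mathbf AO^\top,\ \sqrt n\,O\Xi y+\zeta\big).$$
The same randomization is applied to $\mathbb Q$ and $\mathbb Q'$, so the overlap does not decrease.

The matrix $F=O\Xi$ is a uniformly random frame orthogonal to $\mathbf X$, and $O\mathbf EO^\top$ is a standard Gaussian matrix independent of $F$. The network has mean $t\sqrt n\,FPF^\top$, with centralities $\mathbf u=\sqrt nFu$ and $\mathbf v=\sqrt nFv$. The outcome is
$$\mathbf u\beta_u+\mathbf v\beta_v+\sqrt n\,Fe+\zeta .$$

Condition on the restriction of $F$ to the ranges of $P$ and $P^\top$. Then $Fe=|e|\omega$, where $\omega$ is uniform on the unit sphere of a subspace of bounded codimension. We can realize $\omega$ as the normalized projection of an independent $\zeta_0\sim N(0,I_n)$ onto that subspace. This gives $\mathbb E|\sqrt n\,\omega-\zeta_0|^2\le C$.

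Replace $\sqrt n\,\omega$ by $\zeta_0$, and call the resulting law $\bar{\mathbb Q}$. It is a mixture of laws from model (1), with $\beta_x=0$, $\sigma_y^2=1+|e|^2$ and effect $\beta$. By the choice of $t$ and $\delta$, their parameters lie in $\Theta_n(r,\kappa_n,\delta)$. Convexity of relative entropy gives
$$\mathrm{KL}(\tilde{\mathbb Q}\,\|\,\bar{\mathbb Q})\le\tfrac12|e|^2\,\mathbb E|\sqrt n\,\omega-\zeta_0|^2\le C .$$

For any probability measures $\mathbb P_0,\mathbb P_1$ and any event $\mathcal A$, data processing gives
$$\mathbb P_1(\mathcal A)\log\frac1{\mathbb P_0(\mathcal A)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.\tag{S9}$$
A uniformly consistent estimator satisfies $\ell(\hat\beta,\beta)\to0$ in probability under $\bar{\mathbb Q}$. By (S9), it does so under $\tilde{\mathbb Q}$ as well. Likewise $\ell(\hat\beta,\beta')\to0$ under $\tilde{\mathbb Q}'$. Since $\ell(\beta,\beta')>0$, this contradicts the lower bound on the overlap. ∎

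## S5 Technical lemmas

**Lemma 1.** *Let $\xi_i$ be finitely many independent uniform signs. For each unordered pair, observe $Y_{ij}=\xi_i\xi_jc_{ij}+G_{ij}$, where the vectors $c_{ij}$ are deterministic and the $G_{ij}$ are independent standard Gaussian vectors. Put $\nu_{ij}=|c_{ij}|^2$. Then, for $i\ne j$,*
$$\mathbb E\big[\mathbb E(\xi_i\xi_j\mid Y)^2\big]\le\sum_\pi\ \prod_{\{k,l\}\in\pi}\nu_{kl},$$
*where the sum is over self-avoiding paths $\pi$ from $i$ to $j$.*

*Proof.* We use Proposition 3.2 and Theorem 3.6 of Abbe and Boix-Adserà (2020), in the arXiv numbering. They concern independent uniform signs whose pairwise products are observed through independent symmetric channels. Their result bounds the left side by the probability that $i$ and $j$ are connected, when each edge $\{k,l\}$ is independently open with probability $\mathbb E[\mathbb E(\xi_k\xi_l\mid Y_{kl})^2]$.

Our channels are symmetric under $Y_{kl}\mapsto-Y_{kl}$. For an edge with parameter $\nu$, and $g\sim N(0,1)$, the opening probability is
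$$e^{-\nu/2}\,\mathbb E[\sinh(\sqrt\nu g)\tanh(\sqrt\nu g)]\le e^{-\nu/2}\,\mathbb E[\sqrt\nu g\sinh(\sqrt\nu g)]=\nu .$$
A union bound over paths completes the proof. ∎

The proof of the next lemma follows Talagrand's convexity argument for lower tails of partition functions (Talagrand, 2003).

**Lemma 2.** *Let $T,T'$ be finitely supported random vectors, and let $G$ be an independent standard Gaussian vector. Suppose that $\mathbb E|\mathbb E(T\mid T+G)|^2\le M$ for some $M>0$, and that the same holds for $T'$. Then the overlap of the laws of $T+G$ and $T'+G$ is at least a positive constant that depends only on $M$.*

*Proof.* Let $\Gamma$ be the standard Gaussian measure. The density of $T+G$ with respect to $\Gamma$ is $f(x)=\mathbb E\exp(\langle T,x\rangle-|T|^2/2)$. The function $\log f$ is convex, and $\nabla\log f(x)=\mathbb E(T\mid T+G=x)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
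$$\int f\log f\,d\Gamma\le\frac12\int|\nabla\log f|^2f\,d\Gamma\le M/2 .$$
The set $\mathcal A=\{f\ge1/4,\ |\nabla\log f|\le2\sqrt M\}$ has probability at least $1/2$ under $f\,d\Gamma$. By (S9), $\Gamma(\mathcal A)\ge e^{-M}/4$.

By Gaussian isoperimetry, there is $R=R(M)$ such that the $R$-neighborhood of $\mathcal A$ has $\Gamma$-measure at least $3/4$. On that neighborhood, convexity gives $f\ge e^{-2R\sqrt M}/4$.

The same argument applies to the density $f'$ of $T'+G$. Both lower bounds hold on a set of measure at least $1/2$, so $\int\min(f,f')\,d\Gamma\ge e^{-2R\sqrt M}/8$. ∎
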